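# A Short Proof That Fuzzy Systems Approximate Continuous Controls on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Kreinovich (1993) proved that fuzzy controls uniformly approximate every continuous function on a compact subset of $\mathbb R^n$. Their theorem allows any basic membership function that is positive exactly on a bounded open interval, any &-operation without zero divisors, any ∨-operation, and any defuzzification whose output lies between the ends of the support.

In this paper, the theorem is proved at full strength from the definitions of continuity and compactness and one set identity. No uniform continuity, net, sample points or splitting of the error is needed. The same cover of the domain also proves their theorem on Gaussians with min-inference, whose original proof has a gap.

## 1. INTRODUCTION

Approximation theorems for fuzzy systems have two classical sources. Wang [W92] applied the Stone–Weierstrass theorem to Gaussian systems with product inference. Kosko [K92] viewed the rules of an additive system as patches covering the graph of a function. Nguyen and Kreinovich [NK93] extended Kosko's result to general connectives and defuzzification, using uniform continuity and one rule for each point of a fine net. The simplest earlier argument known to us, and the closest to ours, is Castro's [C95], which replaces the net by a finite subcover. (Our accounts of [K92] and [C95] are from memory.)

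Both [NK93] and [C95] attach each rule to a sample point $z$. They compare a possible output $u$ with the target $g(x)$ in two steps, through the value $g(z)$. Here we ask only that each rule be *true* of $g$ when read as a crisp statement about intervals. Then every rule that fires at $x$ has $g(x)$ itself in its conclusion, and the main theorem of [NK93] follows at once.

The patch picture is Kosko's, and the finite subcover appears in Castro's work. We also use a standard observation from many-valued logic: in the absence of zero divisors, reading "positive" as "true" makes & and ∨ Boolean (cf. double negation in Gödel and product logic [H98]). Our contribution is the shorter argument assembled from these ideas.

A rule base consists of finitely many rules

$$\text{if } x_1 \text{ is } A^j_1 \text{ and } \dots \text{ and } x_n \text{ is } A^j_n, \text{ then } u \text{ is } B^j \qquad (j=1,\dots,K).$$

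Let $\mu_{j,i}$ and $\mu_j$ be the membership functions of $A^j_i$ and $B^j$, and let $f_\&$ and $f_\vee$ represent "and" and "or". For an input $x=(x_1,\dots,x_n)$, put

$$p_j=f_\&\big(\mu_{j,1}(x_1),\dots,\mu_{j,n}(x_n),\mu_j(u)\big),\qquad \mu_C(u)=f_\vee(p_1,\dots,p_K),$$

where the binary operations are iterated with any fixed bracketing. A defuzzification procedure $D$ then yields the control $f(x)=D(\mu_C)$.

Section 2 gives the hypotheses and statements, numbered as in [NK93]. Section 3 contains the proofs.

## 2. DEFINITIONS AND MAIN RESULTS

Throughout, $U\subset\mathbb R^n$ is nonempty and compact, and $C(U)$ is the set of continuous real functions on $U$. A class of functions is *dense in* $C(U)$ if, for every $g\in C(U)$ and $\varepsilon>0$, it has a member $f$ that is defined on all of $U$ and satisfies $|f-g|\le\varepsilon$ there. As in [NK93], $f$ need not be continuous.

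Let $\mathcal F$ be the class of functions

$$f(x)=\frac{\sum_{j=1}^K u_j\,\min_i\mu_{j,i}(x_i)}{\sum_{j=1}^K \min_i\mu_{j,i}(x_i)},$$

where the $u_j$ are real and each $\mu_{j,i}$ is a Gaussian $s\mapsto\exp(-(s-c)^2/\sigma^2)$ with its own center and width.

**THEOREM 1.** *For every compact $U\subset\mathbb R^n$, the class $\mathcal F$ is dense in $C(U)$.*

The main theorem concerns compact supports. A *fuzzy methodology* $M$, in the sense of [NK93], consists of the following data.

- A *basic membership function*: a continuous $\mu_0:\mathbb R\to[0,1]$ that is positive on a bounded interval $(a,b)$ and zero elsewhere. The functions $s\mapsto\mu_0(ks+l)$ with $k\ne0$ are said to be *of type* $\mu_0$.
- An *&-operation*: a continuous symmetric map $f_\&:[0,1]^2\to[0,1]$ that extends Boolean "and", satisfies $f_\&(p,q)\le p$, and is positive when $p,q>0$.
- An *∨-operation*: a symmetric map $f_\vee:[0,1]^2\to[0,1]$ that extends Boolean "or" and satisfies $f_\vee(p,q)\ge p$.
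- A *defuzzification procedure*: a map $D$ that assigns a number to each $\mu\not\equiv0$, with $D(\mu)\in[\alpha,\beta]$ whenever $\mu$ vanishes outside $(\alpha,\beta)$.

Let $\mathcal F(M)$ be the class of controls $f(x)=D(\mu_C)$ obtained from rule bases whose membership functions are all of type $\mu_0$.

**THEOREM 2.** *For every fuzzy methodology $M$ and every compact $U\subset\mathbb R^n$, the class $\mathcal F(M)$ is dense in $C(U)$.*

## 3. PROOFS

A *box* is a product of $n$ nonempty bounded open intervals. Fix $g\in C(U)$ and $\varepsilon>0$. By continuity, every point of $U$ lies in a box $Q$ such that $g(Q\cap U)$ is contained in an open interval of length $\varepsilon$. By compactness, finitely many of these boxes cover $U$. So there are boxes $Q_j$ and open intervals $J_j$ with

$$U\subset Q_1\cup\dots\cup Q_K,\qquad g(Q_j\cap U)\subset J_j,\qquad \operatorname{length}(J_j)=\varepsilon. \tag{1}$$

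Both proofs start from (1), and neither uses the other.

**Theorem 1:** Write $Q_j=\prod_i(c_{ji}-r_{ji},\,c_{ji}+r_{ji})$ and put $q_j(x)=\max_i (x_i-c_{ji})^2/r_{ji}^2$. Then $x\in Q_j$ exactly when $q_j(x)<1$. By (1), the continuous function $\min_j q_j$ has a maximum $\lambda<1$ on $U$.

Choose $u_j\in J_j$, and let $L=\max_j\max_{x\in U}|u_j-g(x)|$. For $t>0$, define $f\in\mathcal F$ by these $u_j$ and the Gaussians $\mu_{j,i}(s)=\exp(-t(s-c_{ji})^2/r_{ji}^2)$. For $x\in U$, the value $f(x)$ is the average of the $u_j$ with weights $e^{-tq_j(x)}$, and the total weight is at least $e^{-t\lambda}$.

If $x\in Q_j$, then $|u_j-g(x)|<\varepsilon$. If $x\notin Q_j$, then the $j$-th weight is at most $e^{-t}$. Hence

$$|f(x)-g(x)|\le\varepsilon+KLe^{-t(1-\lambda)}\qquad(x\in U).$$

This is at most $2\varepsilon$ for large $t$. Q.E.D.

**Theorem 2:** Every nonempty bounded open interval $I$ is the set on which some function of type $\mu_0$ is positive: compose $\mu_0$ with an affine map of $I$ onto $(a,b)$. Choose in this way $\mu_{j,i}$ for the $i$-th side of $Q_j$, and $\mu_j$ for $J_j$.

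By the axioms, $f_\&$ is positive exactly when both arguments are, and $f_\vee$ is positive exactly when at least one is. Therefore, at any input $x$,

$$\{u:\mu_C(u)>0\}=\bigcup_{j:\;x\in Q_j}J_j. \tag{2}$$

Let $x\in U$. By (1), this is a nonempty union of intervals of length $\varepsilon$, *each of which contains $g(x)$*. So $\mu_C\not\equiv0$, and $\mu_C$ vanishes outside $(g(x)-\varepsilon,\,g(x)+\varepsilon)$. Hence $|D(\mu_C)-g(x)|\le\varepsilon$. Q.E.D.

## 4. CONCLUSION

The whole proof of Theorem 2 is the cover (1) and the identity (2). Compared with [NK93], it removes uniform continuity, the net, and the two radii $\delta$ and $\delta/2$. The separate arguments that $\mu_C$ is nonzero and that it vanishes far from $g(x)$ become a single reading of (2). Compared with both [NK93] and [C95], it removes the sample values and the two-step error estimate. The gain over [C95] is the smaller one, since both are finite-subcover arguments.

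The proof uses only the positivity properties of the connectives stated just before (2). It therefore also applies when rules are combined by the ordinary sum, as in [K92], provided that $D$ accepts functions with values above 1. The axiom $f_\vee(1,1)=1$ formally excludes this case.

For Theorem 1, the direct argument also closes a gap. To apply Stone–Weierstrass, [NK93] replaces $(\min_i a_i)(\min_i b_i)$ by $\min_i a_ib_i$. This step fails for $n\ge2$: for $a=(1,\tfrac12)$ and $b=(\tfrac12,1)$, the two expressions equal $\tfrac14$ and $\tfrac12$. The proof above does not need $\mathcal F$ to be an algebra.
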